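# Converse passivity theorems with a single nonlinear spring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that must remain stable in contact with unknown surroundings is usually designed to be passive. For linear robots this is known to be necessary, and linear environments suffice to expose any lack of passivity. This paper treats nonlinear systems that are finite-dimensional, time-invariant and locally Lipschitz. Fix a passive, locally Lipschitz spring law, and consider damped linear mechanical structures of arbitrary size containing one spring with this law and adjustable stiffness. Global asymptotic stability in contact with all such structures is shown to imply passivity, for every system, if and only if the spring law is nonlinear. For every nonlinear law, each non-passive system that is globally asymptotically stable in isolation sustains a periodic oscillation with one of these structures. Monotone nonlinear dampers, in any number, cannot replace the spring. Versions for several ports and for the small-gain theorem are also derived.

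## 1. Introduction

The passivity theorem guarantees that a passive system interacts stably with passive surroundings; see e.g. Willems (1972). Its converse is what justifies making passivity a design requirement. Colgate and Hogan (1988) established such a converse for linear single-input single-output systems. Their result is compelling because the destabilizing environments are ordinary physical objects, namely masses and springs.

Khong and van der Schaft (2017) formulated converse passivity theorems for nonlinear input-output maps. The S-procedure argument used there requires a linear space of signals and a gain bound common to all environments. Accordingly, the journal version (Khong and van der Schaft, 2018) treats a class of linear systems under a uniform bound, and leaves a full state-space version open. Khong and Kao (2021) give constructive results in the linear time-invariant case.

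For nonlinear systems, Shamma (1991) and Gonçalves and Dahleh (1998) prove necessity of small-gain conditions against general nonlinear operators. Closest to the present work, Stramigioli (2015) shows that a non-passive state-space system can be made to deliver any prescribed amount of energy to a passive system constructed for that purpose. In these results the nonlinearity or time variation of the environment may be tailored to the given system. They do not decide whether a nonlinear robot must be passive when its surroundings consist of *given* mechanical components.

This paper settles that question for masses, springs and dampers. Linear environments are not enough: a non-passive system of order two is stable with every asymptotically stable, strictly proper, passive linear environment of finite order, even after monotone nonlinear dampers are added. On the other hand, *one* nonlinear spring of *any* prescribed law is enough. If a system is globally asymptotically stable with every damped linear structure containing one such spring, then it is passive. Neither a uniform stability bound nor a fading memory assumption is imposed. The linear structure, which may contain levers, and the stiffness of the spring are allowed to depend on the system.

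The underlying mechanism is frequency conversion. A non-passive nonlinear system may absorb energy at some frequencies and release more at others. A linear environment cannot return this energy at the frequencies where it is needed. Section 3 shows that every nonlinear spring can, with arbitrarily small loss. Section 4 turns this energy balance into an exact periodic solution of the closed loop and derives the converse theorems.

## 2. Notation and preliminaries

The given system is
$$
\Sigma_1:\qquad \dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m, \tag{1}
$$
where $f$ and $h$ are locally Lipschitz and vanish at the origin. Inputs are measurable and locally bounded. A *motion from rest* is a solution on some interval $[0,\tau]$ with $x(0)=0$. The system is *passive* if
$$
\int_0^\tau u^Ty\,dt\ge0
$$
along every motion from rest. It is *reachable* if every state is the endpoint of a motion from rest. For reachable systems, passivity is equivalent to the existence of a nonnegative storage function vanishing at the origin (Willems, 1972). We write GAS for global asymptotic stability of the origin, and 0-GAS for GAS under zero input.

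A *spring law* is a locally Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $s\varphi(s)\ge0$. It is *nonlinear* if it is not of the form $\varphi(s)=\alpha s$. Cubic, saturating and one-sided contact springs are examples. Put $\Phi(s):=\int_0^s\varphi$.

**Definition 1.** The class $\mathcal E_\varphi$ consists of the systems
$$
\Sigma_2:\qquad M\ddot z+D\dot z+Kz+\kappa\,c\,\varphi(c^Tz)=Bu_2,\qquad y_2=B^T\dot z. \tag{2}
$$
Here $z,c\in\mathbb R^N$ with $N$ arbitrary, $M,D,K$ are symmetric positive definite, $B\in\mathbb R^{N\times m}$ has rank $m$, and $\kappa\ge0$. The feedback interconnection $\Sigma_1\|\Sigma_2$ is defined by $u=-y_2$, $u_2=y$.

The energy $\mathcal H=\frac12\dot z^TM\dot z+\frac12z^TKz+\kappa\Phi(c^Tz)$ satisfies
$$
\dot{\mathcal H}=u_2^Ty_2-\dot z^TD\dot z. \tag{3}
$$
Thus every member of $\mathcal E_\varphi$ is output strictly passive and, by LaSalle's principle, 0-GAS.

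Given $T>0$, let $\omega:=2\pi/T$ and $\hat w_k:=\frac1T\int_0^Tw(t)e^{-ik\omega t}dt$. For a real periodic displacement $w$ and a real force $p$, the work per period at harmonic $k\ge1$ is
$$
E_k(w,p):=4\pi k\operatorname{Im}(\hat w_k^*\hat p_k),\qquad\text{so that}\qquad \int_0^Tp^T\dot w\,dt=\sum_{k\ge1}E_k(w,p).
$$
These numbers are unchanged by rescaling time.

The first lemma turns a single violation of passivity into a repeatable one.

**Lemma 2.** *Let $\Sigma_1$ be 0-GAS and not passive. There exist $T,\eta,\epsilon,\nu>0$ and a zero-mean trigonometric polynomial $\bar u$ of period $T$ with the following property. Whenever $|x(0)|\le\eta$ and $\|u-\bar u\|_\infty\le\epsilon$, the solution exists on $[0,T]$, stays in a fixed compact set, and satisfies*
$$
|x(T)|\le\eta,\qquad \int_0^T\bar u^Ty\,dt\le-\nu .
$$

**Proof.** Take a motion from rest on $[0,\tau]$ with negative supply. After approximating its input boundedly and almost everywhere, we may assume that this input $u_0$ is continuous and supported in $(0,\tau)$. Denote the supply by $-5\nu$, extend $u_0$ by zero, and let $m_0:=\int u_0$.

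By continuous dependence, there are $\eta>0$ and a compact set $X$ such that $|x(0)|\le\eta$ and $\|u-u_0\|_\infty\le\eta$ imply
$$
x([0,\tau])\subset X,\qquad \int_0^\tau u_0^Ty\,dt\le-4\nu.
$$
Decrease $\eta$ so that also $|m_0||h(x,u)|\le\nu$ whenever $|x|,|u|\le\eta$.

By the converse Lyapunov theorem (Kurzweil, 1956), there is a smooth, proper, positive definite $U$ with $\nabla U(x)^Tf(x,0)<0$ for $x\ne0$. Choose $0<l_1<l_2$ with $\{U\le l_1\}\subset\{|x|\le\eta\}$ and $X\subset\{U\le l_2\}$. For some $0<\epsilon\le\eta/2$, the function $\nabla U^Tf$ is negative on the compact set $\{l_1\le U\le l_2,\ |u|\le2\epsilon\}$. Hence solutions starting in $X$ with $|u|\le2\epsilon$ remain in $\{U\le l_2\}$, and lie in $\{|x|\le\eta\}$ after a fixed time $T_1$. In particular, there is a constant $Y$ such that $|y(t)|\le Y$ for all $t\ge0$ whenever $|x(0)|\le\eta$ and $\|u-u_0\|_\infty\le2\epsilon$.

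Let $T>\tau+T_1$ with $|m_0|/T\le\epsilon/2$. The function $u_T:=u_0-m_0/T$ on $[0,T]$ has zero mean and a continuous periodic extension. Let $\bar u$ be a zero-mean trigonometric polynomial within $\epsilon/2$ of it. If $|x(0)|\le\eta$ and $\|u-\bar u\|_\infty\le\epsilon$, all the preceding bounds apply, and
$$
\int_0^T\bar u^Ty\,dt\le-4\nu+\nu+\frac{|m_0|Y(\tau+T_1)}{T}+TY\|\bar u-u_T\|_\infty .
$$
Choose first $T$ and then $\bar u$ so that each of the last two terms is at most $\nu$. ∎

The second lemma states that a displacement and a force at one frequency can be related by a damped reciprocal structure whenever the force does positive work. Continuity of the choice will be essential.

**Lemma 3.** *On the set $\{(w,p)\in\mathbb C^d\times\mathbb C^d:\operatorname{Im}(w^*p)>0\}$ there is a continuous matrix function $Z(w,p)$ with*
$$
Z=Z^T,\qquad \operatorname{Im}Z\succ0,\qquad Zw=p. \tag{4}
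$$

**Proof.** We first solve (4) at one point. Suppose that $w_1=\operatorname{Re}w$ and $w_2=\operatorname{Im}w$ are linearly independent. Put $\lambda:=\operatorname{Im}(w^*p)/|w|^2$ and write $p-i\lambda w=p_1+ip_2$ with $p_1,p_2$ real. Then $w_1^Tp_2=w_2^Tp_1$, so some real symmetric $X$ satisfies $Xw_1=p_1$ and $Xw_2=p_2$. Take $Z=X+i\lambda I$.

Otherwise, multiply $(w,p)$ by a unimodular scalar to make $w$ real. Then $g:=\operatorname{Im}p$ satisfies $w^Tg>0$. Choose a real symmetric $X$ with $Xw=\operatorname{Re}p$ and take
$$
Z=X+i\Big(\frac{gg^T}{w^Tg}+I-\frac{ww^T}{|w|^2}\Big).
$$

If $Z_0$ solves (4) at one point, then at nearby points $(w,p)$ a continuous solution is
$$
Z_0+\frac{rw^*+\bar wr^T}{|w|^2}-\frac{(w^Tr)\,\bar ww^*}{|w|^4},\qquad r:=p-Z_0w .
$$
The conditions (4) are convex in $Z$, so a partition of unity joins these local solutions. ∎

## 3. Frequency conversion

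The exchange of power between frequencies in a nonlinear reactance is constrained by the relations of Manley and Rowe (1956); see also Skoog and Willems (1971). For harmonics of a single frequency, they reduce to conservation of energy. This section proves that, for small transfers, there is no further constraint, whatever the nonlinearity. Finitely many auxiliary harmonics may be needed. Their use is familiar from the idler circuits of varactor multipliers (Penfield and Rafuse, 1962).

**Theorem 4.** *Let $\varphi$ be a nonlinear spring law and $J\ge1$. There is a finite set $S\supset\{1,\dots,J\}$ of positive integers with the following property. For all sufficiently small $\delta\in\mathbb R^S$ with $\sum_k\delta_k=0$, there is a real trigonometric polynomial $q_\delta$ with harmonics in $S$, depending continuously on $\delta$, such that*
$$
E_k(q_\delta,\varphi(q_\delta))=\delta_k\qquad\forall k\in S .
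$$

**Proof.** Take $T=2\pi$. For finitely supported real sequences $r$ with $r_1\neq0$, let
$$
q(t)=\sum_{k\ge1}r_k\cos(kt+\theta_k),\qquad V(r,\theta):=\frac1\pi\int_0^{2\pi}\Phi(q)\,dt .
$$
Then $E_k(q,\varphi(q))=\pi k\,\partial V/\partial\theta_k$. We shall choose the amplitudes so that the inverse function theorem applies to the phases.

*Step 1: the Hessian.* On each fixed finite set of harmonics, $V$ is $C^2$. Indeed, $q$ is nonconstant and has finitely many critical points. Outside small neighbourhoods of these points, the derivatives of all nearby polynomials are bounded away from zero. Hence preimages of sets of small measure have uniformly small measure. By Lusin's theorem, $q\mapsto\varphi'(q)$ is continuous into $L_1$. The identity
$$
\varphi(q+\zeta)-\varphi(q)=\zeta\int_0^1\varphi'(q+\lambda\zeta)\,d\lambda
$$
now justifies differentiating $V$ twice under the integral.

At $\theta=0$, define
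$$
a_j(r):=\frac1\pi\int_0^{2\pi}\varphi'(q)\cos jt\,dt,\qquad b_k(r):=\frac1\pi\int_0^{2\pi}\varphi(q)\cos kt\,dt .
$$
Differentiation gives
$$
\frac{\partial b_k}{\partial r_l}=\frac{a_{|k-l|}+a_{k+l}}2, \tag{5}
$$
$$
Q_{kl}:=\frac{\partial^2V}{\partial\theta_k\partial\theta_l}(r,0)=r_kr_l\,\frac{a_{|k-l|}-a_{k+l}}2-\mathbf 1_{k=l}\,r_kb_k . \tag{6}
$$
Call $r$ *regular* if the submatrix of $Q$ indexed by $\operatorname{supp}r\setminus\{1\}$ is nonsingular. An empty matrix has determinant one. Regularity survives small changes of $r$ that preserve its support.

*Step 2: there is a regular $r^0$ with $a_j(r^0)\,a_{j'}(r^0)\ne0$ for some coprime $j,j'\ge1$.* The choice $j=j'=1$ is permitted. We use the following fact, of a kind familiar in tomography (cf. Cormack, 1963). For locally bounded measurable $\psi$,
$$
\int_0^{2\pi}\psi(A\cos t)\cos jt\,dt=0\quad\forall A>0\quad\Longrightarrow\quad\psi^{(j)}\text{ is an odd distribution}. \tag{7}
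$$
To prove it, note that the hypothesis gives
$$
\int_0^{2\pi}\psi(\xi_1\cos t+\xi_2\sin t)\,e^{ijt}dt=0\qquad\forall\xi\in\mathbb R^2\setminus\{0\}.
$$
Convolution in $\xi$ with a radial mollifier replaces $\psi$ by a mollification $\tilde\psi$. Applying $(\partial_1-i\partial_2)^j$ then yields $\int_0^{2\pi}\tilde\psi^{(j)}(\xi_1\cos t+\xi_2\sin t)\,dt=0$. Integrate over $|\xi|<R$ against the density $(R^2-|\xi|^2)^{-1/2}$, whose marginal in every direction equals $\pi$ on $(-R,R)$. This gives $\int_{-R}^R\tilde\psi^{(j)}=0$ for all $R$. So $\tilde\psi^{(j)}$ is odd, and (7) follows in the limit.

There are three cases.

(a) *$\varphi$ is not odd.* By (7) with $\psi=\varphi'$ and $j=1$, some $r^0=(A,0,\dots)$ has $a_1\ne0$. It is trivially regular.

(b) *$\varphi$ is odd, but not of the form $\alpha s+\beta s^3$.* The fourth derivative of $\varphi'$ is even and nonzero. By (7), $a_4\ne0$ at some $(A,0,\dots)$. At that point $b_2=0$, because $\varphi$ is odd. For $r^0=(A,\rho,0,\dots)$, equations (5) and (6) therefore give
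$$
Q_{22}=-\rho^2a_4(A,0,\dots)+o(\rho^2).
$$
For small $\rho\ne0$, the point $r^0$ is thus regular and has $a_4\ne0$. Invariance of $V$ under time shifts gives $Q_{21}+2Q_{22}=0$. Since $Q_{21}=A\rho(a_1-a_3)/2$, either $a_1\ne0$ or $a_3\ne0$. Both indices are coprime to $4$.

(c) *$\varphi(s)=\alpha s+\beta s^3$ with $\beta\ne0$.* For $r^0=(1,1,1,0,\dots)$ we have $a_1=6\beta$ and
$$
V=\text{const}+\tfrac\beta4\big[\cos(\theta_3-3\theta_1)+3\cos(\theta_1+\theta_3-2\theta_2)\big].
$$
The Hessian in $(\theta_2,\theta_3)$ at zero is nonsingular.

*Step 3: a connected graph.* Write $a_l$ for $a_l(r^0)$. Join distinct positive integers $k,l$ whenever $a_{|k-l|}+a_{k+l}\ne0$. Since $a_l\to0$ by the Riemann–Lebesgue lemma, every large $k$ is joined to $k+j$ and to $k+j'$. By coprimality, all large integers lie in one component.

Suppose that $k$ lies outside this component. Then $a_{l-k}=-a_{l+k}$ for all large $l$. Together with $a_l\to0$, this forces $a_l=0$ for all large $l$. Let $d\ge1$ be the largest index with $a_d\ne0$. Every $l\ge1$ is then joined to $l+d$, since $a_d+a_{2l+d}=a_d$. This connects $k$ to arbitrarily large integers, a contradiction. Hence the graph is connected.

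*Step 4: adding harmonics.* By Step 3, we can enlarge $\operatorname{supp}r^0$ to a finite set $S\supset\{1,\dots,J\}$ by adding one integer at a time, each joined to one already present. Only finitely many edges are used. The corresponding derivatives (5) remain nonzero on an open neighbourhood $\mathcal O$ of $r^0$ in $\mathbb R^S$.

Suppose that $r\in\mathcal O$ is regular, with support equal to the set built so far. Let $k$ be the next integer, joined to $l\in\operatorname{supp}r$. By (5), an arbitrarily small change of $r_l$ makes $b_k(r)\ne0$. Let $\Delta\neq0$ be the determinant defining regularity at this point, and now set $r_k=\rho$. By (6), the new diagonal entry of $Q$ is $-\rho b_k+o(\rho)$, the new off-diagonal entries are $O(\rho)$, and the old entries change by $o(1)$. The new determinant is
$$
-\rho\,b_k\Delta+o(\rho).
$$
For small $\rho\ne0$, the new point is therefore regular and belongs to $\mathcal O$. By induction, there is a regular $r$ with support $S$.

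*Step 5: inversion.* Fix this $r$ and put $\theta_1=0$. Time reversal shows that $V$ is even in $\theta$, so all $E_k$ vanish at $\theta=0$. By regularity, $(\theta_k)_{k\ne1}\mapsto(E_k)_{k\ne1}$ is a local diffeomorphism at zero. Its inverse defines $q_\delta$. The equation for $k=1$ follows from $\sum_kE_k=\int_0^{2\pi}\varphi(q)\dot q\,dt=0$. ∎

## 4. Passivity as a condition for stable mechanical contact

We now relate passivity to stable interaction with the class $\mathcal E_\varphi$. The first version concerns sustained oscillations, and the other converse theorems build on it.

**Theorem 5.** *Let $\varphi$ be a nonlinear spring law and let $\Sigma_1$ be 0-GAS. If $\Sigma_1$ is not passive, then $\Sigma_1\|\Sigma_2$ has a nonconstant periodic solution for some $\Sigma_2\in\mathcal E_\varphi$. If $\Sigma_1$ is also reachable, then such a $\Sigma_2$ exists if, and only if, $\Sigma_1$ is not passive.*

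**Proof.** Suppose first that $\Sigma_1$ is passive and reachable. The supply over any periodic solution is nonnegative, since otherwise one could reach that solution from rest and repeat it until passivity is violated. By (3), a periodic solution of the closed loop has $\dot z=0$. Then $u=0$, and $x=0$ by the 0-GAS property.

Now suppose that $\Sigma_1$ is not passive. As in rigorous treatments of harmonic balance (Bergen and Franks, 1971), we obtain the unwanted harmonics from a fixed point theorem. Here the fixed point also determines the environment.

*Step 1: distributing the surplus.* Take $T,\eta,\epsilon,\nu,\bar u$ from Lemma 2, and let $\mathcal Y$ be the uniformly bounded set of outputs occurring there. Let $\bar v$ be the zero-mean primitive of $-\bar u$. Apply Theorem 4 with $J$ equal to the degree of $\bar u$. For $y\in\mathcal Y$,
$$
\bar E(y):=\frac1{|S|}\sum_{k\in S}E_k(\bar v,y)=-\frac1{|S|}\int_0^T\bar u^Ty\,dt\ge\frac\nu{|S|}.
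$$
Define
$$
\delta_k(y):=\frac{E_k(\bar v,y)-\bar E(y)}{\kappa},\qquad k\in S.
$$
These numbers sum to zero. Fix $\kappa>0$ so large that all $\delta(y)$ lie in a compact subset of the domain of $\delta\mapsto q_\delta$.

For $0<\sigma\le\epsilon$, let $\mathcal C$ be the set of pairs $(x_0,\rho)$ such that $|x_0|\le\eta$ and $\rho=(\rho_v,\rho_q)$ is a $T$-periodic $C^1$ function into $\mathbb R^m\times\mathbb R$ with $\|\rho\|_{C^1}\le\sigma$. Given such a pair, solve (1) from $x_0$ with input $u=\bar u-\dot\rho_v$. The output $y$ belongs to $\mathcal Y$. Set
$$
w:=\begin{bmatrix}\bar v\\ q_{\delta(y)}\end{bmatrix},\qquad p:=\begin{bmatrix}y\\-\kappa\varphi(q_{\delta(y)}+\rho_q)\end{bmatrix}.
$$
Since $\varphi$ is locally Lipschitz, we have, uniformly on $\mathcal C$,
$$
E_k(w,p)=E_k(\bar v,y)-\kappa\delta_k(y)+O(\sigma)=\bar E(y)+O(\sigma),\qquad k\in S.
$$
Fix $\sigma$ so that all these numbers are at least $\nu/(2|S|)$. The pairs $(\hat w_k,\hat p_k)$ then stay in a compact subset of the domain in Lemma 3. Consequently, the matrices $Z_k:=Z(\hat w_k,\hat p_k)$ are bounded and continuous on $\mathcal C$.

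*Step 2: the linear structure.* In the manner of Foster (1924), we assign a resonator to each $k\in S$:
$$
\mu\ddot z_k+D_k\dot z_k+K_kz_k=p,\qquad D_k:=\frac{\operatorname{Im}Z_k}{k\omega},\qquad K_k:=\mu k^2\omega^2I+\operatorname{Re}Z_k, \tag{8}
$$
where $z_k\in\mathbb R^{m+1}$. For large $\mu$, both $D_k$ and $K_k$ are symmetric positive definite throughout $\mathcal C$. At harmonic $j\in\mathbb Z$, the left-hand side of (8) acts as
$$
\Lambda_k(j)=\mu\omega^2(k^2-j^2)I+\operatorname{Re}Z_k+i\tfrac jk\operatorname{Im}Z_k .
$$
The matrices $\Lambda_k(k)=Z_k$ and $\Lambda_k(-k)=\bar Z_k$ are invertible because $\operatorname{Im}Z_k\succ0$. For the other harmonics the first term dominates. Thus, for all large $\mu$,
$$
\|\Lambda_k(j)^{-1}\|\le\frac{C_1}{\mu(1+j^2)},\qquad |j|\ne k,
$$
with $C_1$ independent of $\mu$, $j$ and the point of $\mathcal C$.

Hence (8) has a unique periodic solution $z_k$ in the Sobolev space $H^2$. It is real, and its $k$th Fourier coefficient is $Z_k^{-1}\hat p_k=\hat w_k$. All harmonics of $w$ belong to $S$. The remainder
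$$
\rho^+:=\sum_{k\in S}z_k-w=\sum_{k\in S}\sum_{|j|\ne k}\Lambda_k(j)^{-1}\hat p_j\,e^{ij\omega t}
$$
therefore satisfies $\|\rho^+\|_{H^2}\le C_2/\mu$ uniformly on $\mathcal C$. It depends continuously on $p\in L_2$ and on the $Z_k$.

*Step 3: closing the loop.* The periodic space $H^2$ embeds compactly in $C^1$. For large $\mu$, the map
$$
(x_0,\rho)\mapsto(x(T),\rho^+)
$$
thus sends the closed convex set $\mathcal C$ continuously into a compact subset of itself. Schauder's theorem provides a fixed point.

Freeze $D_k$ and $K_k$ at their values at this point. The functions $x$, $y$ and $p$ extend continuously and periodically, and $\sum_kz_k=w+\rho$. Stack the $z_k$ into $z$, and define $B$ and $c$ by
$$
\begin{bmatrix}B^Tz\\ c^Tz\end{bmatrix}=\sum_{k\in S}z_k .
$$
Then $B$ has rank $m$, and
$$
-B^T\dot z=\bar u-\dot\rho_v=u,\qquad c^Tz=q_{\delta(y)}+\rho_q .
$$
Equations (8) are now exactly (2) with $M=\mu I$, $D=\operatorname{diag}(D_k)$, $K=\operatorname{diag}(K_k)$ and $u_2=y$. So $(x,z)$ is a periodic solution of $\Sigma_1\|\Sigma_2$. It is nonconstant because $\hat w_k\ne0$ for $k\in S$. ∎

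The linear theory might suggest that the nonlinear spring is only a convenience of the proof. The next result shows that it can neither be omitted nor be replaced by monotone dampers. Consider the environments
$$
\dot\xi=A\xi-C\gamma(C^T\xi)+Bu_2,\qquad y_2=B^T\xi, \tag{9}
$$
where $A$ is Hurwitz, $A+A^T\preceq0$, and $\gamma$ acts componentwise through nondecreasing locally Lipschitz functions vanishing at zero. By the Kalman–Yakubovich–Popov lemma, these include all minimal, strictly proper, asymptotically stable passive linear systems. In the coordinates $\xi=(K^{1/2}z,M^{1/2}\dot z)$, they also include all structures (2) with $\kappa=0$, with any number of monotone dampers attached. The proof uses a multiplier of Zames and Falb (1968). It reflects the limited conversion efficiency of monotone resistors found by Page (1956).

**Theorem 6.** *For every $m$ there is a polynomial system $\Sigma_1$ of order $2m$ which is 0-GAS and not passive, and whose interconnection with every environment (9) is GAS.*

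**Proof.** Let $g(v):=v+v^3$, acting componentwise, and take
$$
v=u-5x_1,\qquad \dot x_1=-x_1+v,\qquad \dot x_2=-x_2+g(v),\qquad y=g(v)+5x_2 .
$$
For $u=0$ we have $\dot x_1=-6x_1$, and the system is 0-GAS.

To see that it is not passive, drive one channel so that $v$ is a square wave, equal to $1$ for three quarters of its period and to $-2$ for the remainder. The means of $v$, $g(v)$ and $vg(v)$ are $\frac14$, $-1$ and $\frac{13}2$. As the period tends to zero, the steady-state response $(x_1,x_2)$ tends uniformly to $(\frac14,-1)$. The long-run mean of $uy$ therefore tends to $\frac{13}2-\frac{35}4<0$.

For stability, let $W$ be the filter $(s+1)/(s+6)$ with zero initial state. We claim that, for continuous $\zeta$ and all $\tau$,
$$
\int_0^\tau(W\zeta)^TW\gamma(\zeta)\,dt\ge\frac1{36}\int_0^\tau\zeta^T\gamma(\zeta)\,dt. \tag{10}
$$
Extend $\zeta$ by zero to negative times, and redefine it after $\tau$ so that $W\zeta$ vanishes there. Since $W^{-1}$ is causal and stable, this extension is bounded and decays exponentially. The left-hand side of (10) becomes an inner product on the whole line. Convexity of a primitive of $\gamma$ gives
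$$
\langle\zeta(\cdot+s),\gamma(\zeta)\rangle\le\langle\zeta,\gamma(\zeta)\rangle\qquad\forall s\in\mathbb R.
$$
Now $W^*W$ is the identity minus convolution with $\frac{35}{12}e^{-6|t|}$, a positive kernel of mass $\frac{35}{36}$. This proves (10).

Consider a closed-loop solution whose initial state has norm $R$. Put $\tilde\xi:=W\xi$ and $\zeta:=C^T\xi$. Direct calculation gives
$$
Wu=v+5x_1(0)e^{-6t},\qquad Wy=g(v)+5x_2(0)e^{-6t},
$$
$$
\frac{d}{dt}\tfrac12|\tilde\xi|^2\le-(Wu)^TWy-(W\zeta)^TW\gamma(\zeta)+5Re^{-6t}|\tilde\xi| .
$$
Integrate, and use (10) and Young's inequality. On the interval of existence,
$$
\sup|\tilde\xi|^2+\|v\|_2^2+\|v\|_4^4+\int\zeta^T\gamma(\zeta)\,dt\le C_3(R^2+R^4).
$$
It follows that $\xi=W^{-1}\tilde\xi$, $x_1$ and $x_2$ are bounded by a quantity tending to zero with $R$. Thus solutions are global and the origin is stable.

Since $\zeta$ is bounded, $|\gamma(\zeta)|^2\le C_4\,\zeta^T\gamma(\zeta)$, so $\gamma(\zeta)\in L_2$. Hence $(x_1,x_2,\xi)$ solves a linear equation with a block triangular Hurwitz matrix, forced by $v$, $g(v)$ and $\gamma(\zeta)$. These signals lie in $L_2+L_{4/3}$, so the state tends to zero. ∎

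Theorem 5 assumes that $\Sigma_1$ is 0-GAS. The main result removes this assumption and identifies exactly the spring laws for which a converse passivity theorem holds.

**Theorem 7.** *Let $\varphi$ be a spring law and $m\ge1$. The implication*
$$
\Sigma_1\|\Sigma_2\text{ is GAS for all }\Sigma_2\in\mathcal E_\varphi\quad\Longrightarrow\quad\Sigma_1\text{ is passive}
$$
*holds for all systems (1) with $m$ inputs if, and only if, $\varphi$ is nonlinear.*

**Proof.** ($\Longrightarrow$) If $\varphi$ is linear, the spring can be absorbed into $K$, and Theorem 6 gives a counterexample.

($\Longleftarrow$) Suppose that all the interconnections are GAS but $\Sigma_1$ is not passive. For $\beta>0$, attach the linear structure
$$
\ddot z_0+\dot z_0+z_0=\beta y,\qquad u=u'-\beta\dot z_0,\qquad z_0\in\mathbb R^m .
$$
The resulting system $\Sigma_1'$ from $u'$ to $y$ has the form (1), and it is 0-GAS by hypothesis. For small $\beta$ it is not passive, by continuous dependence along a motion with negative supply. Theorem 5 gives $\Sigma_2\in\mathcal E_\varphi$ such that $\Sigma_1'\|\Sigma_2$ has a nonconstant periodic solution. The linear structure and $\Sigma_2$ together form a single member of $\mathcal E_\varphi$ connected to $\Sigma_1$. This contradicts the hypothesis. ∎

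The opposite implication is classical. If $\Sigma_1$ is 0-GAS and has a proper, positive definite $C^1$ storage function, then (3) and LaSalle's principle show that all these interconnections are GAS.

In teleoperation and in networks, different ports meet separate environments, which cannot exchange energy directly. The linear two-port problem goes back to Llewellyn (1952). With one nonlinear spring at each port, the relevant condition is passivity after a constant scaling of the ports. Partition $u=(u^1,\dots,u^L)$ and $y=(y^1,\dots,y^L)$ conformably.

**Theorem 8.** *Let $\varphi$ be a nonlinear spring law and let $\Sigma_1$ be 0-GAS. At least one of the following holds, and exactly one holds if $\Sigma_1$ is reachable.*

*(i) There are $\lambda_1,\dots,\lambda_L\ge0$, not all zero, such that $\sum_l\lambda_l\int_0^\tau(u^l)^Ty^l\,dt\ge0$ along every motion from rest.*

*(ii) There are $L$ separate environments in $\mathcal E_\varphi$, one at each port, for which the closed loop has a periodic solution in which every environment moves.*

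**Proof.** Along a solution as in (ii), equation (3) shows that the supply over a period is negative at every port. If $\Sigma_1$ is reachable, reaching and repeating this solution contradicts (i).

Suppose that (i) fails. Let $\mathcal P\subset\mathbb R^L$ be the set of vectors of port supplies over motions from rest. By the separation theorem, the convex hull of $\mathcal P$ meets the open negative orthant. Taking rational weights and clearing denominators, we obtain finitely many motions whose supply vectors have a strictly negative sum.

As in Megretski and Treil (1993), apply the corresponding inputs in succession, separated by long pauses with $u=0$. A pause contributes no supply and brings the state as close to rest as desired. By continuous dependence, we obtain one motion from rest with negative supply at every port.

The proof of Lemma 2 now gives $\int_0^T(\bar u^l)^Ty^l\,dt\le-\nu$ for all $l$ simultaneously. Carry out Steps 1 and 2 of the proof of Theorem 5 at each port, with a separate spring, separate resonators and a remainder $\rho^l$. A single application of Schauder's theorem to $(x_0,\rho^1,\dots,\rho^L)$ yields (ii). ∎

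Finally, the scattering transformation gives a converse small-gain theorem in which the perturbation contains just one prescribed scalar nonlinearity.

**Corollary 9.** *Let $\varphi$ be a nonlinear spring law. Consider $\dot x=f(x,a)$, $b=h(x)$, with $a,b\in\mathbb R^m$ and $f,h$ locally Lipschitz and vanishing at the origin. Suppose that the loop closed by $a=\Delta b$ is GAS for every 0-GAS system $\Delta$ of $L_2$-gain at most one that consists of a finite-dimensional linear time-invariant system and one copy of $\varphi$. Then $\int_0^\tau|b|^2dt\le\int_0^\tau|a|^2dt$ along every motion from rest.*

**Proof.** Put $u=a+b$ and $y=a-b$. This gives the system $\dot x=f(x,u-h(x))$, $y=u-2h(x)$, for which $u^Ty=|a|^2-|b|^2$. Connecting it to (2) amounts to closing the original loop with
$$
M\ddot z+(D+BB^T)\dot z+Kz+\kappa c\,\varphi(c^Tz)=-2Bb,\qquad a=-b-B^T\dot z .
$$
This perturbation is 0-GAS and satisfies $\dot{\mathcal H}\le|b|^2-|a|^2$, so it is admissible. Theorem 7 applies. ∎

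## 5. Conclusions

A state-space converse passivity theorem has been established for finite-dimensional nonlinear systems. Damped linear structures with one spring of a prescribed law and adjustable stiffness expose every lack of passivity precisely when that law is nonlinear. For robotics, this means that stability against linear test environments does not certify passivity, whereas one contact spring in an otherwise arbitrary linear structure makes passivity necessary.

The destabilizing structure is tuned to the given system, and no bound on its number of masses has been obtained. The periodic solution rules out global asymptotic stability, but it has not been shown to be attracting or to persist under detuning. Whether these properties can always be arranged remains open.

## References

Bergen, A.R. and Franks, R.L. (1971). Justification of the describing function method. *SIAM J. Control*, 9(4), 568–589.

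Colgate, J.E. and Hogan, N. (1988). Robust control of dynamically interacting systems. *Int. J. Control*, 48(1), 65–88.

Cormack, A.M. (1963). Representation of a function by its line integrals, with some radiological applications. *J. Appl. Phys.*, 34, 2722–2727.

Foster, R.M. (1924). A reactance theorem. *Bell Syst. Tech. J.*, 3(2), 259–267.

Gonçalves, J. and Dahleh, M.A. (1998). Necessary conditions for robust stability of a class of nonlinear systems. *Automatica*, 34(6), 705–714.

Khong, S.Z. and Kao, C.-Y. (2021). Converse theorems for integral quadratic constraints. *IEEE Trans. Autom. Control*, 66. arXiv:1905.10600.

Khong, S.Z. and van der Schaft, A. (2017). Converse passivity theorems. arXiv:1701.00249.

Khong, S.Z. and van der Schaft, A. (2018). On the converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 97, 58–63. arXiv:1707.00148.

Kurzweil, J. (1956). On the inversion of Lyapunov's second theorem on stability of motion. *Czechoslovak Math. J.*, 6, 217–259 and 455–484.

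Llewellyn, F.B. (1952). Some fundamental properties of transmission systems. *Proc. IRE*, 40(3), 271–283.

Manley, J.M. and Rowe, H.E. (1956). Some general properties of nonlinear elements. I. General energy relations. *Proc. IRE*, 44, 904–913.

Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Syst. Estim. Control*, 3(3), 301–319.

Page, C.H. (1956). Frequency conversion with positive nonlinear resistors. *J. Res. Nat. Bur. Standards*, 56, 179–182.

Penfield, P. and Rafuse, R.P. (1962). *Varactor Applications*. MIT Press.

Shamma, J.S. (1991). The necessity of the small-gain theorem for time-varying and nonlinear systems. *IEEE Trans. Autom. Control*, 36(10), 1138–1147.

Skoog, R.A. and Willems, J.C. (1971). Orthogonality, positive operators, and the frequency-power formulas. *Quart. Appl. Math.*, 29, 341–361.

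Stramigioli, S. (2015). Energy-aware robotics. In *Mathematical Control Theory I*, Lecture Notes in Control and Information Sciences 461, 37–50. Springer.

Willems, J.C. (1972). Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.*, 45(5), 321–351.

Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1), 89–108.
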